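# Exact Minimax Control from a Confounded Gaussian World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model fitted to logged trajectories need not predict what a new controller will do, because a hidden state may have driven both the logged actions and their apparent effects. Marmarelis et al. [2025] proposed limiting such confounding through a norm on entire action trajectories, which leaves its memory unrestricted. We solve the resulting minimax problem over linear feedback controllers. The setting is a stationary Gaussian world model with one action, any number of observations, quadratic cost, and a relative-entropy form of their constraint.

The data determine a least possible sensitivity, at which the causal effect is point-identified. Above it, the worst-case cost of a controller is exactly the value of a concave program. The design problem has a dual with no gap and has no spurious local minima, and alternating between two convex programs converges globally. The same theorems solve the robust $H^2$ problem for single-input plants under causal, time-invariant uncertainty.

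## 1 INTRODUCTION

Feedback makes hidden confounding more dangerous than it is in a single decision. A mistaken estimate of an action's effect changes the next observation, the controller reacts, and the error can circulate until the system becomes unstable. A confounder with memory can return the error after any delay.

Marmarelis et al. [2025] ask for a controller that is minimax against such confounders. Their sensitivity model lets a counterfactual depart from the world model in proportion to the distance between the planned and logged action trajectories. Their minimax argument uses a Bellman equation in which the uncertainty is chosen afresh at each state. A fixed hidden system with memory does not decompose in this way, so the closed-loop problem needs a different argument. We give one for linear dynamics with a single action, the structure of their first benchmark.

| Policy | Predicted cost | Worst-case cost |
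|---|---|---|
| Logged reference | 5/2 | 5/2 |
| Naive optimum | 1/2 | unstable |
| No action | 3/2 | 3 |
| Minimax | 3/4 | **2** |

*Table 1. Exact costs in the example of §5.*

**Contributions.** We describe the identified set and the smallest sensitivity that the data allow (Proposition 1). We then compute the exact worst-case cost of every controller that stabilizes this set (Theorem 2). It is the ordinary quadratic cost plus an explicit charge for long echoes, maximized by a concave program.

The corrected cost is also convex in the controller, in coordinates that depend on the adversary's choice (Lemma 3). This gives the main result: strong duality, and global optimality of every local minimum (Theorem 4). The proof supplies a globally convergent algorithm (Theorem 5). Finally, we show that a bound on the information leaked by each decision cannot replace the trajectory norm (Proposition 6).

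## 2 BACKGROUND

**Motivating example.** Suppose logs show no association between a trader's orders and later price signals. The orders may have no impact. Their impact may also have been masked by private information that prompted them. A new strategy that follows the signal aggressively is safe in the first case, and may chase its own impact in the second. The question is how aggressive it can afford to be.

### 2.1 PREDICTIVE AND ROBUST CONTROL

For a Gaussian model and quadratic cost, ideal predictive control is linear-quadratic-Gaussian (LQG) control, which has no guaranteed stability margin [Doyle, 1978]. Minimizing the worst LQG cost over a ball of plants is known as the *robust $H^2$ problem*. That literature is the closest to this paper.

Stoorvogel [1993] and Feron [1997] give upper bounds on the worst-case cost. Paganini [1999] gives conditions that are exact for a modified problem, with set-valued noise and a larger class of perturbations. The gaps between these formulations are discussed by Paganini and Feron [2000] and Sznaier et al. [2002]. Petersen et al. [2000] obtain exact minimax controllers for a different uncertainty set, a relative-entropy ball of noise laws. Rantzer and Megretski [1994] convexify robust stabilization under rank-one uncertainty.

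Our upper bound uses a frequency-dependent multiplier, as several of these works do. To our knowledge, its exactness for causal, time-invariant perturbations is new, as is the global solution of the design problem.

### 2.2 OFFLINE REINFORCEMENT LEARNING

Sharp bounds and robust dynamic programming are available for memoryless confounders [Kallus and Zhou, 2020, Bruns-Smith and Zhou, 2023, Alvarez and Ferrando, 2026]. Kausik et al. [2024] show that methods built on that assumption can fail badly under memory. Namkoong et al. [2020] treat confounding at one decision, and Tan [2023] gives sharp finite-horizon bounds for fixed treatment sequences. Here the horizon is infinite, every decision is confounded, and the policy uses feedback.

### 2.3 CAUSAL INFERENCE

Effects in confounded linear time series can be identified from non-Gaussian noise [Geiger et al., 2015] or instruments [Thams et al., 2022]. We assume neither. Our sensitivity model is a dynamic relative of the explained-variance bounds of Cinelli and Hazlett [2020]. The use of regression on future inputs as a diagnostic goes back to Sims [1972].

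## 3 THEORY

At time $t$ the agent sees $O_t\in\mathbb R^p$ and then chooses $A_t\in\mathbb R$. Write $Z=(O;A)$ for the stacked column, and use the subscripts $O,A$ for the corresponding blocks of any vector or matrix.

The variable $z$ denotes a one-step delay, and $\int$ is the average over the unit circle. The space $H^\infty$ consists of bounded analytic functions on the unit disc with real Taylor coefficients. These are the stable causal filters. A scalar filter is *invertible* if its reciprocal is also in $H^\infty$. Pointwise statements on the circle hold almost everywhere.

### 3.1 HIDDEN CONFOUNDING

The world model is the law of the offline process $\tilde Z=(\tilde O;\tilde A)$. We assume that it is centered, stationary and Gaussian, with a rational spectral density $\Phi$ that is positive definite on the circle. Let $\Pi=\tilde A$ be the whole logged action trajectory. Given $\Pi=\alpha$, the observations are Gaussian with mean $R\alpha$ and spectral density $\Sigma$, where

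$$R=\Phi_{OA}/\Phi_{AA},\qquad \Sigma=\Phi_{OO}-R\,\Phi_{AO}.$$

The filter $R$ is generally not causal, since later actions carry information about earlier observations.

### 3.2 POTENTIAL OUTCOMES

**Definition 1** (Compatible System)**.** *A system is a strictly causal filter $G$. Its potential observations under the action trajectory $\pi$ are*

$$O(\pi)=\tilde O+G(\pi-\Pi).\tag{1}$$

By superposition, every linear time-invariant system with hidden state satisfies (1), whatever its dimension. Conversely, every $G$ is compatible with the world model: put a copy of $\tilde Z$ in the hidden state and let the reference policy play $\tilde A$. Without a sensitivity model, the data therefore say nothing about $G$. We identify $G$ with the column $g=(G;1)$.

### 3.3 SENSITIVITY ANALYSIS

Marmarelis et al. [2025] bound a log density ratio of rewards pointwise, and suggest a probabilistic constraint as a next step. We make two changes. We constrain the observation trajectory, because feedback depends on it. We also bound the mean of the log ratio, because a nonzero Gaussian shift makes the ratio unbounded.

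Fix a norm $\|\delta\|_\nu^2=\int\nu|\hat\delta|^2$ on action trajectories, where $\nu$ is a rational spectral density that is positive on the circle.

**Definition 2** (Sensitivity Model)**.** *A system has sensitivity at most $\Gamma$ if, whenever $\pi-\alpha$ has finite support,*

$$\mathrm{KL}\big(P_{O(\pi)\mid\Pi=\alpha}\,\big\|\,P_{\tilde O\mid\Pi=\pi}\big)\le\tfrac12\Gamma^2\|\pi-\alpha\|_\nu^2 .$$

Choose a rational spectral factor $W$, with $W,W^{-1}\in H^\infty$ and $W^*W=(\nu\Sigma)^{-1}$. Define the finite-rank Hankel operator $\mathcal Hf=P_{\le0}(WRf)$ on the scalar Hardy space $H^2$. Here $P_{\le0}$ keeps the Fourier coefficients of index at most zero.

**Proposition 1** (Identified Set)**.** *The systems with sensitivity at most $\Gamma$ are*

$$\mathcal G=\{G\in H^\infty:\ G(0)=0,\ \ \|W(G-R)\|\le\Gamma\text{ on the circle}\}.\tag{2}$$

*This set is nonempty exactly when $\Gamma\ge\Gamma_0:=\|\mathcal H\|$. At $\Gamma=\Gamma_0$ its only element is $R-W^{-1}(\mathcal Hf)/f$, where $f$ is a top singular vector of $\mathcal H$.*

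This is an application of the theory of Nehari [1957] and Adamjan et al. [1968]. It shows that a trajectory-level sensitivity parameter can be refuted by observational data, because actions cannot affect the past.

For $\nu=1/\Phi_{AA}$, condition (2) has a simple reading. At each frequency, the no-action trajectory $O(0)$ explains at most a fraction $\Gamma^2/(1+\Gamma^2)$ of the variance of the logged actions.

From now on, $\Gamma>\Gamma_0$. Call $G\in\mathcal G$ *interior* if it is a polynomial and satisfies (2) strictly on the whole circle. Such systems exist by Lemma 8 in the appendix. Fix one, $G_0$.

### 3.4 PARTIAL IDENTIFICATION

A *controller* is a row $k=(k_O,k_A)\in H^\infty$, defined up to an invertible scalar factor. It chooses actions so that $kZ=0$. The feedback law $A=KO$ with stable $K$ is $k=(-K,1)$, and the general form also covers unstable feedback laws. A controller *stabilizes* $G$ if $kg$ is invertible. It is *admissible* if it stabilizes every $G\in\mathcal G$.

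Equation (1) gives $Z=\tilde Z+g(A-\tilde A)$. The stationary online process is therefore $Z=(I-gk/(kg))\tilde Z$.

**Definition 3** (Causal Estimand)**.** *Let $C\succeq0$ be a bounded rational cost weight with real Fourier coefficients. The online cost per step is $J(k,G)=\int j(k,g)$, where*

$$j(k,g)=\operatorname{tr}(C\Phi)-2\operatorname{Re}\frac{k\Phi Cg}{kg}+\frac{(k\Phi k^*)(g^*Cg)}{|kg|^2}.\tag{3}$$

*The worst-case cost of an admissible controller is $V(k)=\sup_{G\in\mathcal G}J(k,G)$.*

For constant $C$, the cost is $\mathbb E[Z_t^\top CZ_t]$. Computing $V$ is difficult for two reasons. The objective is not concave in $G$, and causality couples all frequencies.

Define a Hermitian form $Q$ at each frequency by

$$v^*Qv=\Gamma^2|v_A|^2-\|W(v_O-Rv_A)\|^2 .$$

Thus $g^*Qg\ge0$ is the sensitivity that $G$ leaves unused. When $Q$ is negative definite on $\ker k$, put

$$\lambda(k)=\max_{0\ne v\in\ker k}\frac{v^*Cv}{-v^*Qv},\qquad
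\hat\jmath(k,g)=j(k,g)+\lambda(k)\frac{(k\Phi k^*)(g^*Qg)}{|kg|^2},\tag{4}$$

and $\hat J=\int\hat\jmath$. A confounder can spend its unused sensitivity on echoes with very long delays, and the added term is the cost of doing so.

For $0<s<1$, let $\mathcal K_s$ be the set of controllers that stabilize $G_0$ and satisfy

$$\Gamma\|k_OW^{-1}\|\le s\,|k_OR+k_A|.\tag{5}$$

**Theorem 2** (Sharp Cost Bound)**.**

*(a) A controller is admissible if and only if it lies in some $\mathcal K_s$. In that case $Q$ is uniformly negative definite on $\ker k$.*

*(b) For admissible $k$, the map $G\mapsto x=g/(kg)$ is a bijection from $\mathcal G$ onto the convex set*

$$\mathcal X_k=\{x\in H^\infty:\ kx=1,\ x_O(0)=0,\ x^*Qx\ge0\},$$

*and $\hat J$ is a concave quadratic function of $x$.*

*(c) For admissible $k$, $V(k)=\max_{G\in\mathcal G}\hat J(k,G)$. The supremum defining $V(k)$ is approached by polynomial $G$, and hence by systems with finitely many hidden dimensions.*

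## 4 MINIMAX CONTROL

The minimax cost is $V^\star=\inf_kV(k)$, over admissible controllers. For a fixed system, the normalized controller $y=k/(kg)$ is its Youla parameter [Youla et al., 1976], in which $J$ is convex. The added term in (4) multiplies a quadratic by a generalized eigenvalue, so convexity might appear to be lost. A cancellation preserves it.

**Lemma 3** (Hidden Convexity)**.** *Fix a frequency and $g=(G;1)$ with $g^*Qg\ge0$. Then $\hat\jmath(y,g)$ is convex on every convex set of rows $y$ for which $yg=1$ and $Q$ is negative definite on $\ker y$.*

Each player now has a convex problem, but only in coordinates determined by the other player's choice. The usual minimax theorems require fixed coordinates and do not apply. Their conclusion nevertheless holds.

**Theorem 4** (Minimax Control)**.** *With infima taken over admissible controllers,*

$$V^\star=\inf_k\,\sup_{G\in\mathcal G}J(k,G)=\max_{G\in\mathcal G}\,\inf_k\hat J(k,G).\tag{6}$$

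*Every local minimizer of $V$ is a global minimizer. Here "local" refers to the $H^\infty$ norm, with the normalization $kg_0=1$.*

Each $G\in\mathcal G$ gives a lower bound on the worst-case cost of all controllers, and some $G^\star$ makes that bound exact. A minimax controller minimizes the corrected cost for $G^\star$. The example in §5 shows that the uncorrected cost need not have a saddle point.

Equation (1) also describes a plant $G$ with input disturbance $-\tilde A$ and output disturbance $\tilde O$. When $R$ is stable and strictly causal, $\mathcal G$ is a weighted $H^\infty$ ball about the nominal plant $R$. The proofs of Theorems 2, 4 and 5 use no relation among $\Phi$, $R$ and $W$. They therefore apply unchanged to the robust $H^2$ problem for such a ball.

### 4.1 IMPLEMENTATION

Let $\hat J_\varepsilon$ be $\hat J$ with $\lambda(k)$ replaced by $\lambda(k)+\varepsilon$.

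**Algorithm 1: Minimax controller design**

**Input:** world model, cost, sensitivity $\Gamma$, margin parameter $s<1$, iteration count $N$.

1. Set $\varepsilon=N^{-1/2}$ and $k^0=(0,1)$.
2. For $i=0,\dots,N-1$:
   - Find the system $G^i\in\mathcal G$ maximizing $\hat J_\varepsilon(k^i,\cdot)$. This is a concave program in $x$.
   - Find a controller $y^i\in\mathcal K_s$ minimizing $\hat J_\varepsilon(\cdot,G^i)$, normalized by $y^ig^i=1$. This is a convex program.
   - With $t_i=2/(i+2)$, set $k^{i+1}=(1-t_i)\,k^i/(k^ig^i)+t_i\,y^i$.

**Output:** $k^N$.

The step size and smoothing follow the conditional-gradient method [Frank and Wolfe, 1956] and Nesterov [2005]. The additional ingredient is to renormalize the controller against the current system before averaging.

**Theorem 5** (Global Convergence)**.** *There is a constant $B$, independent of $N$, such that*

$$V(k^N)-\max_{i<N}\,\min_{k\in\mathcal K_s}\hat J(k,G^i)\le B/\sqrt N .$$

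*The subtracted term is a lower bound on $\inf_{\mathcal K_s}V$, and $\inf_{\mathcal K_s}V$ decreases to $V^\star$ as $s\uparrow1$.*

## 5 EXAMPLES

**An exact solution.** Let $\tilde O$ and $\tilde A$ be independent standard white noises, with $p=1$ and $\nu=\Gamma=1$. The world model predicts that actions have no effect, and $\mathcal G=\{G:G(0)=0,\ |G|\le1\}$. The admissible controllers are $A=KO$ with $\|K\|_\infty<1$. Take the positive definite cost

$$\mathbb E\Big[(A_t-O_t)^2+\tfrac12O_t^2+\tfrac12O_t\big(A_{t-1}-\tfrac12O_{t-1}\big)\Big].$$

With $w(K)=1-|K|^2+2|K-\frac12|^2+\frac12\operatorname{Re}[z(K-\frac12)]$, equations (3) and (4) become

$$J(K,G)=\int w(K)\frac{1+|G|^2}{|1-KG|^2},\qquad \hat J(K,0)=\int\frac{2w(K)}{1-|K|^2}.$$

The naive optimum is $K=1$, which fails to stabilize $G=z$.

By Lemma 3, $\hat J(K,0)$ is convex. Its derivative at $K=\frac12$ in a causal direction $\Delta$ is proportional to $\operatorname{Re}\int z\Delta=0$. Hence $V^\star\ge\hat J(\frac12,0)=2$. In the other direction,

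$$J(\tfrac12,G)=\frac34\int\frac{1+|G|^2}{|1-G/2|^2}\le2\int\frac{1-|G/2|^2}{|1-G/2|^2}=2\int\operatorname{Re}\frac{1+G/2}{1-G/2}=2,$$

with equality exactly when $|G|=1$. Thus $K=\frac12$ is minimax.

If $|G|=1$ and $G(0)=0$, then $G(z)$ is uniformly distributed on the circle, and direct expansion gives $J(\frac12-tG/z,\,G)=2-\frac23t+O(t^2)$. So the minimax controller is optimal for none of its worst-case systems, and $J$ has no saddle point.

**Innovation coordinates.** Any world model considered here can be made white. Replace $O_t$ by its standardized prediction error given the past, and $A_t$ by its standardized prediction error given the past and $O_t$. This change is causal and stably invertible, and it is absorbed into the cost weight.

Imposing Definition 2 in these coordinates, with $\nu=1$, gives a second sensitivity model covered by our theorems. It has $\Gamma_0=0$ and does not count observed feedback as confounding. The filter $G$ becomes a dual Youla parameter [Tay et al., 1989], so the original plant may be unstable. The controller with $k_O=0$ imitates the reference policy by playing its predicted mean action.

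One might try to bound only the confounding in each decision, measured by the conditional mutual information

$$\mathcal I(G)=I\big(\tilde A_t;\,O(0)\mid\tilde O_{\le t},\tilde A_{<t}\big).$$

**Proposition 6** (Per-decision Bounds)**.** *In innovation coordinates, let $k$ be any controller with $k_O\not\equiv0$. For every $\eta>0$ there is a rational system with $\mathcal I(G)<\eta$ that $k$ fails to stabilize.*

Under such a bound, imitation is the only linear controller that can be certified. The trajectory norm is what makes improvement possible.

## 6 DISCUSSION

Unrestricted memory enlarges the identified set, but it also simplifies the optimization. Long delays let a single causal system behave like a mixture of systems at each frequency. This replaces the cost by its concave envelope (4), which then turns out to be convex for the controller.

### 6.1 FUTURE WORK

With several actions and several observations, the ellipsoid in (2) becomes a matrix ball. Its envelope is no longer described by a single eigenvalue. We do not know whether Theorem 4 extends to that case.

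### 6.2 LIMITATIONS

The world model is known exactly, and the hidden system is linear and time-invariant. Optimality is among linear time-invariant controllers, so a controller that learns online may do better. We do not prove that the infimum in (6) is always attained. Theorem 5 counts convex programs over spaces of filters, and is not a bound on arithmetic complexity.

## 7 CONCLUSION

For single-action Gaussian world models, a trajectory-norm sensitivity model leads to an exactly solvable feedback problem, with no restriction on the memory of the confounder. The worst case has a sharp convex description, and the minimax cost can be approached by a globally convergent method.

## A PROOFS

Let $E(z)=\{g=(G;1):\|W(z)(G-R(z))\|\le\Gamma\}$, with $G\in\mathbb C^p$. These sets are convex and uniformly bounded. A nonzero vector satisfies $v^*Qv\ge0$ exactly when it is a multiple of a point of $E(z)$.

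On bounded subsets of $H^\infty$, weak convergence in $H^2$ is the same as locally uniform convergence in the disc. The set $\mathcal G$ is bounded, convex and closed in $H^2$, so it is compact and metrizable in this topology. The letters $c,c',L,B$ denote positive constants whose values may change.

### A.1 PROPOSITION 1

*Proof.* The two Gaussian laws in Definition 2 have the same spectral density $\Sigma$. Their means differ by $(G-R)\delta$, where $\delta=\pi-\alpha$. By the Cameron–Martin formula, finite divergence for a unit impulse forces $G\in H^2$, and the divergence is then

$$\tfrac12\int|\hat\delta|^2(G-R)^*\Sigma^{-1}(G-R).$$

By Fejér–Riesz factorization, the functions $|\hat\delta|^2$ uniformly approximate every continuous, nonnegative, even function of frequency. Definition 2 is therefore equivalent to the pointwise bound (2).

Nehari's theorem in its vector form [Peller, 2003] states the following for a bounded column $\Psi$. The minimum of $\|\Psi-X\|_\infty$ over bounded analytic $X$ with $X(0)=0$ is attained, and equals the norm of $f\mapsto P_{\le0}(\Psi f)$ on $H^2$. Apply this with $\Psi=WR$ and $X=WG$. Averaging $X(z)$ with $\overline{X(\bar z)}$ makes the coefficients real. This gives the threshold $\Gamma_0$.

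Suppose $\Gamma=\Gamma_0$ and $G\in\mathcal G$. For a top singular vector $f$,

$$\Gamma_0\|f\|_2=\|P_{\le0}(W(R-G)f)\|_2\le\|W(R-G)f\|_2\le\Gamma_0\|f\|_2 .$$

Equality forces $W(R-G)f=\mathcal Hf$. Since $f\neq0$ almost everywhere, this determines $G$. □

### A.2 TWO TOOLS

**Lemma 7** (Continuation)**.** *Let $f_t$, $0\le t\le1$, be a line segment in scalar $H^\infty$ with $|f_t|\ge c$ on the circle. If $f_0$ is invertible, so is $f_1$.*

*Proof.* Whenever $f_t$ is invertible, $\|1/f_t\|_\infty\le1/c$. A Neumann series then extends invertibility to an interval around $t$ whose length does not depend on $t$. □

A *disc family* at $G$ is a measurable function $D(z,\zeta)$ on $|z|=1$, $|\zeta|\le1$, continuous in $\zeta$ and analytic for $|\zeta|<1$, such that

$$D(z,0)=0,\qquad G(z)+D(z,\zeta)\in E(z),\qquad D(\bar z,\bar\zeta)=\overline{D(z,\zeta)}.$$

It suffices to construct $D$ on the upper half-circle and reflect it. The substitution $\zeta=z^N$ below is a standard device from the theory of analytic discs [Poletsky, 1991, Bu and Schachermayer, 1992].

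**Lemma 8** (Long Echoes)**.** *(i) Interior systems are dense in $\mathcal G$ in the $H^2$ norm.*

*(ii) Let $D$ be a disc family at an interior $G$. Let $f(z,\cdot)$ be uniformly bounded and uniformly Lipschitz on $E(z)$, and measurable in $z$. Then there are polynomials $G_n\in\mathcal G$, converging weakly to $G$, with*

$$\int f(z,G_n(z))\longrightarrow\iint f\big(z,G(z)+D(z,\zeta)\big).$$

*Proof.* (i) Mix the given system with a small positive weight of the system of sensitivity $\Gamma_0$. The result $G'$ satisfies (2) with $\Gamma-c$ in place of $\Gamma$. Since $W,R$ are continuous and $G'$ is bounded,

$$\|W(z)(G'(z')-R(z))\|\le\Gamma-c+\omega(|z-z'|),$$

where $\omega$ is bounded and $\omega(0+)=0$. Average over $z'$ with the Fejér kernel centered at $z$. The Fejér means of $G'$ of large degree are thus interior, and they converge to $G'$ in $H^2$.

(ii) For $0<\eta<1$, the points $G+(1-\eta)D$ satisfy (2) with uniform slack. Let $P$ be a Fejér mean of $(1-\eta)D$ in both variables. For large degree, the preceding argument gives $G(z)+P(z,\zeta)\in E(z)$. We can make $P$ arbitrarily close to $D$ in $L^2$ of the torus.

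The Laurent polynomial $P$ has real coefficients and contains only positive powers of $\zeta$. For large $N$, therefore, $G(z)+P(z,z^N)$ is a polynomial in $\mathcal G$, and it tends weakly to $G$ as $N\to\infty$.

The function $F(z,\zeta)=f(z,G(z)+P(z,\zeta))$ is uniformly Lipschitz in $\zeta$, so its Fejér means in $\zeta$ converge uniformly. Applying the Riemann–Lebesgue lemma to each of their terms gives $\int F(z,z^N)\to\iint F$. A diagonal choice of $P$ and $N$ finishes the proof. □

### A.3 THEOREM 2

*Proof.* **(a)** Direct minimization over the ellipsoid gives

$$\min_{g\in E(z)}|kg|=\big(|k_OR+k_A|-\Gamma\|k_OW^{-1}\|\big)_+.\tag{7}$$

Any row satisfying (5) has $\|k\|\le L|k_OR+k_A|$. Hence

$$|kg|\ge c\|k\|\quad\text{for all }g\in E(z).\tag{8}$$

If $k\in\mathcal K_s$, then $\|k\|$ is bounded below because $kg_0$ is invertible. Lemma 7, applied along the segment from $kg_0$ to $kg$, shows that $k$ is admissible.

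By (8), no nonzero $v\in\ker k$ has $v^*Qv\ge0$. The triples $(z,k,v)$ satisfying (8), $kv=0$ and $\|k\|=\|v\|=1$ form a compact set, so

$$v^*Qv\le-c'\|v\|^2\quad\text{on }\ker k.\tag{9}$$

Conversely, let $k$ be admissible, and suppose that (7) has essential infimum zero. The sets

$$\mathcal U_n=\Big\{G\in\mathcal G:\inf_{|z|<1}|kg|<1/n\Big\}$$

are weakly open. We show that they are dense.

Take an interior $G$, and at each frequency choose a minimizer of (7) measurably. A complex line through $G(z)$ and this point meets $E(z)$ in a disc. Parametrize that disc by a Möbius map $\varphi$ of the unit disc with $\varphi(0)=G(z)$, and write the minimizer as $\varphi(\zeta_0)$. Then $D(z,\zeta)=\varphi(\zeta_0\zeta)-G(z)$ is a disc family.

For $f=\min(|kg|,1/n)$, the double integral in Lemma 8(ii) is less than $1/n$. So $G$ is a weak limit of elements of $\mathcal U_n$, and Lemma 8(i) gives density. By Baire's theorem some system lies in every $\mathcal U_n$. The controller does not stabilize that system, a contradiction. Thus (7) is bounded below, and since $k$ is bounded, (5) holds for some $s<1$.

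**(b)** By (9), the conditions $kx=1$ and $x^*Qx\ge0$ define uniformly bounded convex sets. Hence $\mathcal X_k$ is convex, bounded and closed in $H^2$. It contains $g/(kg)$ for every $G\in\mathcal G$.

Every $x\in\mathcal X_k$ is pointwise of the form $x_Ag$ with $g\in E(z)$. Since $1=x_A\,kg$, the modulus $|x_A|$ is bounded below uniformly on $\mathcal X_k$. Apply Lemma 7 to the last coordinate of the segment from $g_0/(kg_0)$ to $x$. It shows that $x_A$ is invertible, so $G=x_O/x_A\in\mathcal G$ gives the inverse map. This inverse is pointwise Lipschitz.

In these coordinates,

$$\hat\jmath=\operatorname{tr}(C\Phi)-2\operatorname{Re}(k\Phi Cx)+(k\Phi k^*)\,x^*\big(C+\lambda(k)Q\big)x.\tag{10}$$

Differences of feasible $x$ lie in $\ker k$, where $C+\lambda(k)Q\preceq0$. So (10) is concave.

The map $G\mapsto x$ preserves locally uniform convergence, and a continuous concave functional on $\mathcal X_k$ is weakly upper semicontinuous. Thus $\hat J(k,\cdot)$ is weakly upper semicontinuous on $\mathcal G$ and attains its maximum.

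**(c)** Validity is immediate, since $J\le\hat J$ on $\mathcal G$.

For sharpness, fix an interior $G$ and let $x=g/(kg)$. At each frequency choose a maximizer $v$ in (4) measurably. By (9), the set

$$\{\xi\in\mathbb C:(x+\xi v)^*Q(x+\xi v)\ge0\}$$

is a disc with $0$ in its interior. Let $\xi(\zeta)$ be the Möbius map of the unit disc onto it with $\xi(0)=0$ and $\xi'(0)>0$. Dividing $x+\xi(\zeta)v$ by its last coordinate, which does not vanish, defines a disc family at $G$.

Because $v^*(C+\lambda Q)v=0$, expression (10) is affine in $\xi$ along this disc. Its mean over $|\zeta|=1$ therefore equals its value at $\zeta=0$. On $|\zeta|=1$ the unused sensitivity is zero, so $j=\hat\jmath$ there. Lemma 8(ii) with $f=j$ gives polynomials $G_n\in\mathcal G$ with

$$J(k,G_n)\to\hat J(k,G).$$

Hence $V(k)\ge\hat J(k,G)$ for every interior $G$. Lemma 8(i) extends this to all of $\mathcal G$, since $\hat\jmath$ is uniformly Lipschitz in $g$. □

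### A.4 LEMMA 3

*Proof.* Assume $C\succ0$. The general case follows by applying the result to $C+\eta I$ and letting $\eta\downarrow0$. Put $c_0=g^*Cg>0$ and $q_0=g^*Qg\ge0$.

The nonzero elements of $\ker y$ are the vectors $v=u-g(yu)$ with $u\notin\mathbb Cg$. Fix such a $u$, and set

$$c(y)=v^*Cv,\qquad q(y)=-v^*Qv>0.$$

The quadratic parts of these functions are $c_0|yu|^2$ and $-q_0|yu|^2$. They cancel in

$$a(y)=c_0\,q(y)+q_0\,c(y),$$

so $a$ is positive and real-affine. Consequently

$$\frac1{c_0+q_0\,c(y)/q(y)}=\frac1{c_0}\left(1-q_0\frac{\|C^{1/2}v\|^2}{a(y)}\right)$$

is concave in $y$, because the squared norm of an affine map divided by a positive affine function is convex. Taking the infimum over $u$ shows that $\psi(y)=1/(c_0+q_0\lambda(y))$ is positive and concave.

Finally,

$$\hat\jmath(y,g)=\operatorname{tr}(C\Phi)-2\operatorname{Re}(y\Phi Cg)+\frac{\|y\Phi^{1/2}\|^2}{\psi(y)} .$$

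The function $\|b\|^2/\psi$ is jointly convex in $(b,\psi)$ and nonincreasing in $\psi$. So the last term is convex in $y$. □

### A.5 THEOREMS 4 AND 5

*Proof.* We work with a slightly more general class than $\mathcal K_s$. Take a measurable field of cones $\{k:\|kM(z)\|\le|k\,m(z)|\}$, with $M$ a matrix and $m$ a column, on which (8) holds uniformly. The associated *tube* $\mathcal K$ consists of the controllers that stabilize $G_0$ and take values in these cones. We assume that it is nonempty. Each $\mathcal K_s$ is a tube, and all members of a tube are admissible by Lemma 7. Constants below may depend on the tube.

**Step 1: a tube is convex in the coordinates of every system.** Fix $G\in\mathcal G$. By (8), the form $\|kM\|^2-|km|^2$ is positive definite on $\{k:kg=0\}$. The slice $\{y:yg=1\}$ of each cone is therefore convex, and it is uniformly bounded.

Any $y\in H^\infty$ with values in these slices stabilizes $G_0$, by Lemma 7 applied from $yg$ to $yg_0$. Thus $\{k/(kg):k\in\mathcal K\}$ is exactly the set of such $y$. It is convex and weakly compact.

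On this set $\hat J_\varepsilon(\cdot,G)$ is convex, by Lemma 3 and because its additional integrand is $\varepsilon(y\Phi y^*)(g^*Qg)$. It is continuous in $H^2$ by bounded convergence, so it attains its minimum.

**Step 2: two uniform estimates.** Normalize controllers by $kg_0=1$, and let $0<\varepsilon\le1$. The function $\lambda$ is uniformly bounded and Lipschitz on this slice. Indeed, it is the maximum over unit vectors $u\perp g_0$ of the ratio in (4) at $v=u-g_0(ku)$. These ratios are uniformly bounded and Lipschitz by (9), since $\|v\|\ge1$.

The integrand of $\hat J_\varepsilon$ has the form $j(k,g)+(\lambda(k)+\varepsilon)\beta(k,g)$. By (8), $j$ and $\beta$ have uniformly bounded derivatives up to order two on the product of the slice and $E(z)$. Both sets are convex. It follows that $0\le\hat J_\varepsilon-\hat J\le L\varepsilon$, and that

$$\big|\hat J_\varepsilon(k',G')-\hat J_\varepsilon(k,G')-\hat J_\varepsilon(k',G)+\hat J_\varepsilon(k,G)\big|\le L\|k'-k\|_\infty\|G'-G\|_2.\tag{11}$$

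Now let $G$ maximize $\hat J_\varepsilon(k,\cdot)$. By (9), (10) and $\Phi\succ0$, this function is strongly concave in $x$, with modulus at least a constant times $\varepsilon$. Since $G$ is a Lipschitz function of $x$,

$$\hat J_\varepsilon(k,G')\le\hat J_\varepsilon(k,G)-c\,\varepsilon\|G'-G\|_2^2\qquad(G'\in\mathcal G).\tag{12}$$

**Step 3: one iteration.** Write

$$V_\varepsilon(k)=\max_G\hat J_\varepsilon(k,G),\qquad \ell_\varepsilon(G)=\min_{k\in\mathcal K}\hat J_\varepsilon(k,G).$$

Let $G$ be the maximizer for $k$, and let $y$ attain $\ell_\varepsilon(G)$, with $yg=1$. Let $k_t$ be $(1-t)k/(kg)+ty$, renormalized so that $k_tg_0=1$. It belongs to $\mathcal K$ by Step 1, and $\|k_t-k\|_\infty\le Lt$ by (8).

For any $G'$, put $d=\|G'-G\|_2$. Equations (11) and (12) give

$$\hat J_\varepsilon(k_t,G')\le\hat J_\varepsilon(k_t,G)+Ltd-c\,\varepsilon d^2\le\hat J_\varepsilon(k_t,G)+Bt^2/\varepsilon .$$

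Maximize over $G'$, and use the convexity from Step 1 on the right:

$$V_\varepsilon(k_t)\le(1-t)V_\varepsilon(k)+t\,\ell_\varepsilon(G)+Bt^2/\varepsilon.\tag{13}$$

**Step 4: convergence.** Run Algorithm 1 on $\mathcal K$, starting from any of its members. For $i\ge1$, put $e_i=V_\varepsilon(k^i)-\max_{h<i}\ell_\varepsilon(G^h)$. Equation (13) gives

$$e_1\le B/\varepsilon,\qquad e_{i+1}\le(1-t_i)e_i+Bt_i^2/\varepsilon .$$

Induction yields $e_N\le4B/(\varepsilon(N+2))$. We also have $V\le V_\varepsilon$ and $\ell_0\ge\ell_\varepsilon-L\varepsilon$. Taking $\varepsilon=N^{-1/2}$ proves the estimate in Theorem 5. Its remaining assertions follow from Theorem 2(a) and (c).

The function $\ell_0$ is an infimum of weakly upper semicontinuous functions, so it attains its maximum on $\mathcal G$. Letting $N\to\infty$ gives, for every tube,

$$\inf_{k\in\mathcal K}V(k)=\max_{G\in\mathcal G}\,\min_{k\in\mathcal K}\hat J(k,G).\tag{14}$$

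**Step 5: duality.** The sets

$$\{G\in\mathcal G:\hat J(k,G)\ge V^\star\text{ for all }k\in\mathcal K_s\}$$

are compact and decrease as $s\uparrow1$. They are nonempty by (14), so they have a common point $G^\star$. By Theorem 2(a), $\hat J(k,G^\star)\ge V^\star$ for every admissible $k$. Conversely, $\hat J(k,G)\le V(k)$ for all $G$, by Theorem 2(c). This proves (6).

**Step 6: local minima.** Let $k_0$ be a local minimizer, with $k_0g_0=1$. For small $\eta$, the cones $\|k-(kg_0)k_0\|\le\eta|kg_0|$ satisfy (8). Their tube $\mathcal N$ is the closed $H^\infty$ ball of radius $\eta$ about $k_0$, and we take $\eta$ small enough that $k_0$ minimizes $V$ on it. By (14), some $G$ satisfies

$$\hat J(k,G)\ge V(k_0)\ge\hat J(k_0,G)\qquad(k\in\mathcal N).$$

In particular, $\hat J(k_0,G)=V(k_0)$.

Let $k_1$ be any admissible controller. Both controllers lie in some $\mathcal K_s$. The segment joining them in the coordinates of $G$ stays in $\mathcal K_s$, and an initial part of it lies in $\mathcal N$. Along this segment $\hat J(\cdot,G)$ is convex and has a local minimum at $k_0$. Therefore

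$$V(k_1)\ge\hat J(k_1,G)\ge\hat J(k_0,G)=V(k_0).\qquad\square$$

### A.6 PROPOSITION 6

*Proof.* In innovation coordinates $\tilde Z$ is standard white noise, and $O(0)=\tilde O-G\tilde A$. Given the observed past, the future of $O(0)$ measures $G\tilde A_{\ge t}$ in independent unit noise. The posterior covariance of $\tilde A_{\ge t}$ is therefore $(I+T_G^*T_G)^{-1}$, where $T_G$ is multiplication by $G$ on $H^2$.

Let $f$ be the outer function with $|f|^2=1+\|G\|^2$. The covariance equals $T_{1/f}T_{1/f}^*$, whose first diagonal entry is $|f(0)|^{-2}$. Hence

$$\mathcal I(G)=\log|f(0)|=\tfrac12\int\log(1+\|G\|^2)\le\tfrac12\|G\|_2^2 .$$

Choose a nonreal point $z_1$ of the circle at which $k$ has a radial limit with $k_O\ne0$. Put $z_r=rz_1$ and $e_r(z)=(1-r^2)/(1-\bar z_rz)$. Then $e_r(z_r)=1$, while $e_r(\bar z_r)\to0$ and $\|e_r\|_2\to0$ as $r\uparrow1$. For $b\in\mathbb C^p$, consider the real rational system

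$$G(z)=z\big(b\,e_r(z)+\bar b\,\overline{e_r(\bar z)}\big).$$

The real-linear map $b\mapsto G(z_r)$ tends to multiplication by $z_1$. For $r$ near $1$, we can therefore choose a uniformly bounded $b$ such that

$$G(z_r)=-k_A(z_r)\,k_O(z_r)^*/\|k_O(z_r)\|^2 .$$

Then $kg$ vanishes at $z_r$, inside the disc, so $k$ does not stabilize $G$. Since $\|G\|_2\to0$, we have $\mathcal I(G)<\eta$ for $r$ close enough to $1$. □
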